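# Approximate convexity via the relative entropy distance and the dimensions of faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d_1<d_2<\ldots$ be positive integers. Consider the finite-dimensional compact convex sets $K$ in which every chain of non-empty faces $F_0\subsetneq\ldots\subsetneq F_r$ satisfies $\dim F_r\ge d_r$. We prove that for every affine map $\psi$ of such a set into a probability simplex and every $a\in\psi(K)$ there is an extreme point whose image $b$ satisfies $\sum_i b_i\ln(b_i/a_i)\le\sum_r\ln(1+1/d_r)$. Conversely, if $\sum_r 1/d_r$ diverges, then the class contains sets of distributions in which every extreme point is almost singular with respect to one fixed point of the set. Hence convergence of $\sum_r1/d_r$ is necessary and sufficient for the whole class to admit a uniform bound on the relative entropy, and also for it to admit a dimension-free approximate Carathéodory theorem in the $\ell^1$ norm. Positive definite quadratic maps correspond to $d_r=r(r+3)/2$.

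## 1. Introduction

Let $K\subset\mathbb R^n$ be a non-empty compact convex set, let $\operatorname{ext}K$ be the set of its extreme points, and let
$$\psi:K\longrightarrow\Delta_k=\{b\in\mathbb R^k:\ b_i\ge0,\ b_1+\ldots+b_k=1\}$$
be an affine map. We ask how far the set $\psi(\operatorname{ext}K)$ can be from its convex hull $\psi(K)$. For $a,b\in\Delta_k$ we use the relative entropy and the Rényi divergence of order 2,
$$D(b\|a)=\sum_{i=1}^k b_i\ln\frac{b_i}{a_i}\qquad\text{and}\qquad D_2(b\|a)=\ln\sum_{i=1}^k\frac{b_i^2}{a_i},$$
omitting the terms with $b_i=0$. The Jensen and Cauchy–Schwarz inequalities give
$$D(b\|a)\le D_2(b\|a)\qquad\text{and}\qquad\|a-b\|_1^2\le e^{D_2(b\|a)}-1 .$$

Suppose that $K$ is the set of positive semidefinite matrices of trace 1. Then $\psi(\operatorname{ext}K)$ is the image of the unit sphere under a quadratic map, and $\psi(K)$ is its semidefinite relaxation. Barvinok [Ba14] proved that, for positive definite forms, every $a\in\psi(K)$ satisfies $D(a\|b)\le4.8$ for some $b\in\psi(\operatorname{ext}K)$. Yuan and Parrilo [YP21] found the optimal constant $\gamma+\ln2$, where $\gamma$ is Euler's constant. Barvinok also obtained for these images an $\ell^1$ version of Maurey's approximate Carathéodory theorem [Pi81], which is false for general subsets of $\Delta_k$. He suggested that the bounded loss of information may be the reason why semidefinite relaxations work well.

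Both papers use Gaussian sampling, which is tied to quadratic forms. Here we show that a bounded loss of information, measured by $D(b\|a)$, follows from the dimensions of the faces of $K$ alone. We also determine exactly how fast these dimensions have to grow.

All faces below are non-empty, and they need not be exposed. The *height* of $K$ is the largest $r$ for which $K$ has a chain of faces $F_0\subsetneq F_1\subsetneq\ldots\subsetneq F_r$. Given an infinite sequence $d$ of positive integers $d_1<d_2<\ldots$, let $\mathcal K(d)$ be the class of compact convex sets, of all finite dimensions, in which every such chain with $r\ge1$ satisfies
$$\dim F_r\ge d_r .$$
In particular, $K\in\mathcal K(d)$ if the dimension of every face other than a point is a term of the sequence.

**(1.1) Theorem.** *Let $K\in\mathcal K(d)$ have height at most $L$, and put*
$$P=\prod_{r=1}^L\Big(1+\frac1{d_r}\Big).$$

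1. *For every affine map $\psi:K\to\Delta_k$, every $a\in\psi(K)$ and every positive integer $m$, there is a convex combination $b$ of at most $m$ points of $\psi(\operatorname{ext}K)$ such that*
$$D(b\|a)\le D_2(b\|a)\le\ln\Big(1+\frac{P-1}m\Big)\qquad\text{and}\qquad\|a-b\|_1\le\sqrt{\frac{P-1}m}.$$
2. *Every $y\in K$ is a convex combination $y=\sum_j\alpha_jx_j$ of extreme points such that, simultaneously for all $k$ and all affine maps $\psi:K\to\Delta_k$,*
$$\sum_j\alpha_jD\big(\psi(x_j)\,\|\,\psi(y)\big)\le\ln P .$$
3. *For all non-negative affine functions $f_1,\ldots,f_k$ on $K$ and all $0<p<1$,*
$$\max_{y\in K}\sum_{i=1}^kf_i(y)^p\ \le\ P^{1-p}\sup_{x\in\operatorname{ext}K}\sum_{i=1}^kf_i(x)^p .$$

For real symmetric positive semidefinite $n\times n$ matrices of trace 1 we have $d_r=r(r+3)/2$ and $L=n-1$, so $P=3n/(n+2)<3$. For the unit ball of the operator norm on real rectangular matrices, whose extreme points form a Stiefel manifold, we can take $d_r=r^2$, so $P<(\sinh\pi)/\pi<3.68$. For a simplex with $n$ vertices, $P=n$. The bound $D_2(b\|a)\le\ln P$ for $m=1$ is attained in every dimension by simplices, by Euclidean balls and by positive semidefinite matrices; see Remark 3.1. Thus counting dimensions of faces gives the exact constant for quadratic maps.

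Part (2) says that no measurement $\psi$ reveals more than $\ln P$ nats about which extreme point was drawn. For quantum states, such decompositions were found by Jozsa, Robb and Wootters [JRW94], with the optimal bound $1-\gamma$. Part (3) bounds the error of the convex relaxation of an optimization problem over $\operatorname{ext}K$.

Our main result shows that Theorem 1.1 identifies the exact threshold. The condition is the same as in Müntz's approximation theorem.

**(1.2) Theorem.** *For every increasing sequence $d$ of positive integers, the following are equivalent. In (2)–(4), "always" means for all $K\in\mathcal K(d)$, all $k$, all affine maps $\psi:K\to\Delta_k$ and all $a\in\psi(K)$.*

1. $\sum_{r=1}^\infty 1/d_r<\infty$.
2. *There is a constant $C$ such that one can always find $b\in\psi(\operatorname{ext}K)$ with $D(b\|a)\le C$.*
3. *There is a constant $C$ such that for every $m$ one can always find a convex combination $b$ of at most $m$ points of $\psi(\operatorname{ext}K)$ with $\|a-b\|_1\le C/\sqrt m$.*
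4. *There are $m$ and $\delta>0$ such that one can always find a convex combination $b$ of at most $m$ points of $\psi(\operatorname{ext}K)$ with $\|a-b\|_1\le2-\delta$.*
5. *There is a constant $C$ such that $\max_K\sum_i\sqrt{f_i}\le C\sup_{\operatorname{ext}K}\sum_i\sqrt{f_i}$ for all $K\in\mathcal K(d)$ and all finite families of non-negative affine functions $f_i$ on $K$.*

For example, all five statements hold if $d_r$ grows like $r\ln^2r$, and all five fail if $d_r$ is the $r$-th prime. For regularly growing sequences, the partial sums of the series also give the size of the worst loss, up to absolute constants.

**(1.3) Theorem.** *Suppose that $d_r/r$ is non-decreasing. Let $L\ge1$ and $H=\sum_{r=1}^L1/d_r$. Then there are an integer $k$ and a set $K\subset\Delta_k$ in $\mathcal K(d)$, of height at most $L$ and containing the uniform distribution $a$, such that*
$$D(b\|a)\ge\frac H{100}-2\qquad\text{for all}\quad b\in\operatorname{ext}K .$$

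The corresponding upper bound from Theorem 1.1 is $\ln P\le H$.

Our method gives more when faces split into direct products. As an application, we replace the matrices $x\otimes x$ with $\|x\|=1$, whose spectrum is $(1,0,\ldots,0)$, by the matrices with any prescribed spectrum.

**(1.4) Theorem.** *Let $\mathcal O$ be the set of all real symmetric $n\times n$ matrices with a given spectrum, and let $\psi$ be an affine map with $\psi(\mathcal O)\subset\Delta_k$. Then for every $a\in\operatorname{conv}\psi(\mathcal O)$ there is $b\in\psi(\mathcal O)$ such that*
$$D(b\|a)\le D_2(b\|a)\le\ln\frac{3n}{n+2}<\ln3 .$$
*For complex Hermitian matrices, the same holds with $2n/(n+1)$ in place of $3n/(n+2)$.*

The order of the arguments of $D$ in our results is opposite to that in [Ba14], and this is unavoidable. For $0<t<1/27$, the set $\{b\in\Delta_3:b_1b_2b_3\ge t\}$ has dimension 2 and height 1. Yet for the uniform $a$ and every extreme point $b$ we have $D(a\|b)=-\frac13\ln(27t)$, which is unbounded as $t\to0$.

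Dimensions and chains of faces have been used before to obtain exact representations. They underlie the rank bound of Barvinok [Ba95] and Pataki [Pa98]. Ito and Lourenço [IL17] showed, by descending through faces, that every point of a set of height $L$ is a convex combination of $L+1$ extreme points. Saunderson [Sa19] used the height to rule out lifted representations of cones. Roshchina, Sang and Yost [RSY16] showed that any finite set of positive integers can be prescribed as the positive dimensions of faces; see also [RT23]. Our constructions prescribe only lower bounds on these dimensions, but they must also control the position of every extreme point.

The paper is organized as follows. In Section 2 we construct a substitute for the Gaussian measure on an arbitrary compact convex set, and in Section 3 we deduce Theorem 1.1. In Section 4 we describe an operation that enlarges a convex set while controlling all its faces, and in Section 5 we iterate it. Theorems 1.2 and 1.3 are proved in Section 6, and Theorem 1.4 in Section 7.

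## 2. Affine functions and the minimum volume ellipsoid

We use John's theorem [Jo48] in the following form. Suppose that the ellipsoid of minimum volume containing a convex body $Q\subset\mathbb R^n$ is the ball of radius 1 centered at $c$. Then there is a random unit vector $w$, taking finitely many values, such that
$$c+w\in Q,\qquad\mathbf E\,w=0\qquad\text{and}\qquad\mathbf E\,\langle u,w\rangle^2=\frac{\|u\|^2}n\quad\text{for all}\quad u\in\mathbb R^n .$$
All random variables in this paper take finitely many values.

**(2.1) Lemma.** *Let $F$ be a compact convex set of dimension $n\ge1$ and let $y$ lie in its relative interior. Then there is a random pair $(\lambda,x)$, with $\lambda>0$ and $x$ in the relative boundary of $F$, such that $\mathbf E\,\lambda f(x)=f(y)$ for every affine function $f$, and*
$$\mathbf E\,\lambda^2f(x)^2\le\Big(1+\frac1n\Big)f(y)^2$$
*for every affine function $f$ that is non-negative on $F$.*

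*Proof.* We may assume that $F\subset\mathbb R^n$ and $y=0$. The set
$$Q=\{u\in\mathbb R^n:\ 1+\langle u,z\rangle\ge0\ \text{ for all }z\in F\}$$
is a convex body with the origin in its interior. By the bipolar theorem, $F$ consists of the points $z$ with $1+\langle u,z\rangle\ge0$ for all $u\in Q$. After a linear change of coordinates, the minimum volume ellipsoid containing $Q$ is a ball of radius 1. Its center $c$ satisfies $\|c\|<1$. Let $w$ be given by John's theorem and put
$$\lambda=1+\langle c,w\rangle>0\qquad\text{and}\qquad x=-\frac w\lambda .$$
Then $\mathbf E\,\lambda=1$ and $\mathbf E\,\lambda x=0$, which gives the identity for affine functions.

For $u\in Q$ we have $\|u-c\|\le1$, and hence
$$\lambda\big(1+\langle u,x\rangle\big)=1-\langle u-c,w\rangle\ge0,\tag{2.1.1}$$
with equality at $u=c+w\in Q$. Therefore $x$ is a boundary point of $F$.

Every non-negative affine function on $F$ is a non-negative multiple of a function $f(z)=1+\langle u,z\rangle$ with $u\in Q$. For this function, (2.1.1) gives
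$$\mathbf E\,\lambda^2f(x)^2=1+\frac{\|u-c\|^2}n\le1+\frac1n .\qquad\square$$

**(2.2) Theorem.** *Let $K$ and $P$ be as in Theorem 1.1 and let $y\in K$. Then there is a random pair $(\lambda,x)$, with $\lambda>0$ and $x\in\operatorname{ext}K$, such that $\mathbf E\,\lambda f(x)=f(y)$ for every affine function $f$, and*
$$\mathbf E\,\lambda^2f(x)^2\le P\,f(y)^2$$
*for every affine function $f$ that is non-negative on $K$.*

*Proof.* Let $F$ be the face of $K$ containing $y$ in its relative interior, and let $h\le L$ be the height of $F$. We prove the statement with $\prod_{r\le h}(1+1/d_r)$ in place of $P$, by induction on $h$. If $h=0$, then $y$ is extreme and we take $(\lambda,x)=(1,y)$.

If $h\ge1$, then $\dim F\ge d_h$. Let $(\lambda',x')$ be the pair that Lemma 2.1 provides for $F$ and $y$. The point $x'$ lies in the relative interior of a proper face of $F$, which has height at most $h-1$. Conditionally on $(\lambda',x')$, choose the pair $(\lambda'',x)$ that the induction hypothesis provides for $x'$, and put $\lambda=\lambda'\lambda''$. Then $\mathbf E\,\lambda f(x)=\mathbf E\,\lambda'f(x')=f(y)$. For non-negative $f$,
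$$\mathbf E\,\lambda^2f(x)^2\le\prod_{r<h}\Big(1+\frac1{d_r}\Big)\,\mathbf E\,\big(\lambda'f(x')\big)^2\le\prod_{r\le h}\Big(1+\frac1{d_r}\Big)f(y)^2 .\qquad\square$$

## 3. Proof of Theorem 1.1

Fix $y\in K$ and let $(\lambda,x)$ be the pair of Theorem 2.2. Taking $f=1$ shows that $\mathbf E\,\lambda=1$. In Parts (1) and (2), write $\psi=(\psi_1,\ldots,\psi_k)$ and $a=\psi(y)$. If $a_i=0$, then $\psi_i(x)=0$ with probability 1, so we discard such indices.

To prove Part (1), take independent copies $(\lambda_1,x_1),\ldots,(\lambda_m,x_m)$ of $(\lambda,x)$ and put
$$\bar\lambda=\frac1m\sum_{j=1}^m\lambda_j\qquad\text{and}\qquad b=\frac1{m\bar\lambda}\sum_{j=1}^m\lambda_j\psi(x_j).$$
Then $b$ is a convex combination of the points $\psi(x_j)$. The variable $\bar\lambda b_i$ has mean $a_i$ and variance at most $(P-1)a_i^2/m$. Hence
$$\mathbf E\Big(\bar\lambda^2\sum_i\frac{b_i^2}{a_i}\Big)\le1+\frac{P-1}m .$$
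Since $\mathbf E\,\bar\lambda^2\ge1$, some outcome satisfies $\sum_ib_i^2/a_i\le1+(P-1)/m$, and Part (1) follows.

For the other two parts, suppose that $u\ge0$, $\mathbf E\,u=1$ and $\mathbf E\,u^2\le P$. Jensen's inequality for the probability measure with density $u$ gives
$$\mathbf E\,u\ln u\le\ln P\qquad\text{and}\qquad\mathbf E\,u^p\ge P^{p-1}\quad\text{for}\quad0<p<1 .$$

To prove Part (2), let $(\lambda_j,x_j)$ now list the values of $(\lambda,x)$, and let $\alpha_j$ be $\lambda_j$ times the probability of the $j$-th value. Then $\sum_j\alpha_j=1$ and $\sum_j\alpha_jx_j=y$, and this decomposition does not depend on $\psi$. Put $u_i=\lambda\psi_i(x)/a_i$. Since $\mathbf E\,\lambda\ln\lambda\ge0$, we have
$$\sum_j\alpha_jD\big(\psi(x_j)\|a\big)=\sum_ia_i\,\mathbf E\,u_i\ln u_i-\mathbf E\,\lambda\ln\lambda\le\ln P .$$

To prove Part (3), take $u=\lambda f_i(x)/f_i(y)$ for each $i$ with $f_i(y)>0$. We obtain
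$$\mathbf E\Big(\lambda^p\sum_if_i(x)^p\Big)\ge P^{p-1}\sum_if_i(y)^p .$$
Since $\mathbf E\,\lambda^p\le1$ and $y$ is arbitrary, the claim follows. $\square$

**(3.1) Remark.** In each of the following examples, $D_2(b\|a)=\ln P$ for *every* $b\in\psi(\operatorname{ext}K)$.

For $K=\Delta_n$, take the identity map and the uniform $a$. Here $P=n$.

For the unit ball in $\mathbb R^n$, take the $2n$ functions $(1\pm x_i)/(2n)$ and $a=\psi(0)$. Here $L=1$, $d_1=n$ and $P=1+1/n$.

For positive semidefinite matrices of trace 1, Carathéodory's theorem gives finitely many unit vectors $v_i$ and probabilities $a_i$ with the same moments of orders 2 and 4 as the uniform measure on the sphere. Put $\psi_i(X)=na_i\langle Xv_i,v_i\rangle$, so that $\psi(I/n)=a$. For a unit vector $x$ and $b=\psi(x\otimes x)$,
$$\sum_i\frac{b_i^2}{a_i}=n^2\sum_ia_i\langle x,v_i\rangle^4=\frac{3n}{n+2}.$$

## 4. An extension of a convex set

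Given a convex set of distributions, we want to split each atom into two. The new dimensions should enter the faces only in large batches, and at every extreme point many of the splits should be very uneven.

**(4.1) Notation.** Let $V$ be a finite set partitioned into $g$ *groups* of $s$ elements each, and let $0\le q<g$ be an integer. A set $U$ of groups is *admissible* if $U=\emptyset$ or $|U|\ge q$. A union of admissible sets is admissible.

We write $\mathbb R^U\subset\mathbb R^V$ for the subspace of vectors supported on the groups in $U$. Its dimension is $s|U|$. A convex set is *parallel* to $\mathbb R^U$ if its affine hull is a translate of $\mathbb R^U$. The restriction of $x\in\mathbb R^V$ to a group $G$ is denoted by $x_G$.

**(4.2) Theorem.** *Let $K'\subset\mathbb R^V$ be a compact convex set all of whose points have positive coordinates, and let $0<\eta<1/2$. Then there is a compact convex set $K\subset K'\times\mathbb R^V$ with the following properties.*

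1. *$K$ contains $K'\times\{0\}$, and $|z_v|<y_v$ for all $(y,z)\in K$ and $v\in V$.*
2. *The projection of every face $E$ of $K$ to the first factor is a face $F(E)$ of $K'$. There is an admissible set $U(E)$ such that all fibers of $E$ over $F(E)$ are parallel to $\mathbb R^{U(E)}$. Consequently,*
$$\dim E=\dim F(E)+s|U(E)|,$$
*and both $F(E)$ and $U(E)$ are monotone in $E$ with respect to inclusion.*
3. *If $(y,z)\in\operatorname{ext}K$, then $y\in\operatorname{ext}K'$, and at least $g-q$ groups contain an element $v$ with $|z_v|\ge(1-2\eta)y_v$.*

*Proof.* Let
$$B=\Big\{x\in\mathbb R^V:\ \|x_G\|\le1\ \text{ for all groups }G,\quad\|x\|^2\le g-q+\tfrac12\Big\}.$$
We claim that every face of $B$ is parallel to $\mathbb R^U$ for some admissible $U$. Let $x$ be a relative interior point of the face. If $\|x\|^2=g-q+\frac12$, then $x$ is extreme and we take $U=\emptyset$. Otherwise, let $U$ consist of the groups with $\|x_G\|<1$. At most $g-q$ groups have $\|x_G\|=1$, so $|U|\ge q$. Since Euclidean balls are strictly convex, $x\pm th\in B$ for all small $t$ if and only if $h\in\mathbb R^U$. This proves the claim.

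By compactness, we can choose $\epsilon>0$ such that
$$\epsilon\sum_{u\in V}y_u\le\frac\eta2\,y_v\qquad\text{for all}\quad y\in K',\ v\in V .$$
Summing over $v$ shows that $\epsilon|V|\le\eta/2$. Let $T_v$ be the diagonal operator that keeps the $v$-th coordinate and multiplies all other coordinates by $\epsilon$. As in the Cayley embedding of polytopes, we use weighted Minkowski sums as fibers:
$$C(y)=(1-\eta)\sum_{v\in V}y_vT_vB\qquad\text{and}\qquad K=\{(y,z):\ y\in K',\ z\in C(y)\}.$$
The set $K$ is a linear image of the compact convex set
$$\widetilde K=\big\{\big(y,(y_vx^v)_{v\in V}\big):\ y\in K',\ x^v\in B\ \text{ for all }v\big\},$$
so it is compact and convex.

If $z=(1-\eta)\sum_vy_vT_vx^v$ with all $x^v\in B$, then
$$\big|z_v-(1-\eta)y_vx^v_v\big|\le\frac\eta2\,y_v\qquad\text{for all}\quad v\in V .\tag{4.2.1}$$
Since $|x^v_v|\le1$ and $0\in B$, Part (1) follows.

To prove Part (2), recall that a point $p'$ of a convex set belongs to the smallest face containing $p$ if and only if $p-t(p'-p)$ belongs to the set for all sufficiently small $t>0$. Let $p,p'\in\widetilde K$ have parameters $(y,(x^v))$ and $(\hat y,(\hat x^v))$. For small $t>0$, the point $p-t(p'-p)$ has parameters
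$$y-t(\hat y-y)\qquad\text{and}\qquad x^v-t_v(\hat x^v-x^v),\qquad\text{where}\quad t_v=\frac{t\hat y_v}{(1+t)y_v-t\hat y_v}.$$
Here $t_v>0$, and $t_v\to0$ as $t\to0$. Hence every face of $\widetilde K$ is defined by conditions $y\in F$ and $x^v\in F_v$, where $F$ is a face of $K'$ and each $F_v$ is a face of $B$.

The preimage in $\widetilde K$ of a face $E$ of $K$ is a face. Therefore
$$E=\Big\{(y,z):\ y\in F,\quad z\in(1-\eta)\sum_vy_vT_vF_v\Big\}.$$
Each $F_v$, and hence each $y_vT_vF_v$, is parallel to $\mathbb R^{U_v}$ for an admissible $U_v$. So all fibers of $E$ are parallel to $\mathbb R^U$ with $U=\bigcup_vU_v$. This proves Part (2).

To prove Part (3), let $(y,z)\in\operatorname{ext}K$. Then $y\in\operatorname{ext}K'$ by Part (2), and $z\in\operatorname{ext}C(y)$. The property claimed for $z$ is a closed condition. By Straszewicz's theorem [Ro70, Theorem 18.6], every extreme point of $C(y)$ is a limit of exposed points. We may therefore assume that $z$ is the unique maximizer on $C(y)$ of a linear function $\langle\theta,\cdot\rangle$. Write $z=(1-\eta)\sum_vy_vT_vx^v$. Then each $x^v$ is the unique maximizer of $\langle T_v\theta,\cdot\rangle$ on $B$.

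Arrange the groups in non-decreasing order of $\max_{v\in G}|\theta_v|$, and call the first $q$ of them exceptional. Let $G$ be any other group, let $v\in G$ maximize $|\theta_v|$ over $G$, and let $W$ be the union of $G$ and the exceptional groups. Then $|\theta_u|\le|\theta_v|$ for all $u\in W$.

Choose a sign $\sigma$ with $\sigma\theta_v=|\theta_v|$. Let $x'$ agree with $x^v$ outside $W$, equal $\sigma$ at $v$, and vanish on the rest of $W$. Then $\|x'\|^2\le1+(g-q-1)$, so $x'\in B$.

If $\theta_v=0$, then $\theta$ vanishes on $W$ and both choices of $\sigma$ give a maximizer, contrary to uniqueness. So $\theta_v\ne0$. The inequality $\langle T_v\theta,x'\rangle\le\langle T_v\theta,x^v\rangle$ gives
$$|\theta_v|\le\theta_vx^v_v+\epsilon|V|\,|\theta_v|,$$
and hence $|x^v_v|\ge1-\eta/2$. By (4.2.1),
$$|z_v|\ge\Big((1-\eta)\Big(1-\frac\eta2\Big)-\frac\eta2\Big)y_v\ge(1-2\eta)y_v .\qquad\square$$

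## 5. Convex sets of distributions on binary strings

**(5.1) Notation.** Let $J$ be a non-empty finite set of non-negative integers. For $j\in J$, fix integers $\ell_j\ge j$, strictly increasing in $j$, and integers $0\le q_j<2^j$. Let $\Omega$ be the set of binary strings of length $1+\max_j\ell_j$, and let $a$ be the uniform distribution on $\Omega$.

For each of the $2^j$ strings of length $j$, choose one extension to a string of length $\ell_j+1$. The set $A_j\subset\Omega$ of strings that begin with one of the chosen extensions will be called a *$j$-selection*. Its measure does not depend on the choices. We put
$$p_j=a(A_j)=2^{j-\ell_j-1}\le\frac12\qquad\text{and}\qquad\mu=\sum_{j\in J}p_j .$$

**(5.2) Lemma.** *For every $0<\eta<1/2$ there is a compact convex set $K$ of probability distributions on $\Omega$, containing $a$, with the following properties.*

1. *For every chain of faces $F_0\subsetneq\ldots\subsetneq F_r$ of $K$ there are integers $u_j\in\{0\}\cup[q_j,2^j]$ such that*
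$$\sum_{j\in J}u_j\ge r\qquad\text{and}\qquad\dim F_r=\sum_{j\in J}u_j2^{\ell_j-j}.$$
2. *For every $b\in\operatorname{ext}K$ and every $j\in J$ there are a $j$-selection $A_j$ and a subset $A_j'\subset A_j$ such that*
$$a(A'_j)=(1-q_j2^{-j})\,p_j\qquad\text{and}\qquad b(A_j')\le\eta .$$

*Proof.* We regard a distribution on short strings as a distribution on longer strings by appending independent fair bits. This is an injective linear map, so it preserves the facial structure of convex sets.

Start with the set consisting of the uniform distribution alone, and process the indices $j\in J$ in increasing order. At stage $j$, regard the current set $K'$ as a set of positive distributions on $V=\{0,1\}^{\ell_j}$. Divide $V$ into $2^j$ groups according to the first $j$ bits, and apply Theorem 4.2 with $q=q_j$. Identify $(y,z)$ with the distribution on $\{0,1\}^{\ell_j+1}$ that gives the strings $v0$ and $v1$ the probabilities
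$$\frac{y_v+z_v}2\qquad\text{and}\qquad\frac{y_v-z_v}2 .$$
Then $y$ is the marginal on the first $\ell_j$ bits. By Part (1) of Theorem 4.2, the new set consists of positive distributions and contains the uniform one. Let $K$ be the set obtained after the last stage.

Applying Part (2) of Theorem 4.2 repeatedly, we attach to every face $E$ of $K$ admissible sets $U_j(E)$, $j\in J$. They are monotone in $E$ and satisfy $\dim E=\sum_j|U_j(E)|2^{\ell_j-j}$. Dimension increases strictly along a chain of faces, so $\sum_j|U_j(E)|$ does too. This proves Part (1).

Let $b\in\operatorname{ext}K$. By Part (3) of Theorem 4.2, the marginal of $b$ on the first $\ell_j+1$ bits is an extreme point $(y,z)$ of the set built at stage $j$. In each of some $2^j-q_j$ groups we can therefore choose a string $v0$ or $v1$ of probability at most $\eta y_v$. These strings define $A'_j$, and $b(A'_j)\le\eta\sum_vy_v=\eta$. Arbitrary choices in the remaining $q_j$ groups complete $A_j'$ to a $j$-selection. $\square$

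The selections depend on the extreme point, and we have no control over which ones occur. The next lemma shows that this does not matter.

**(5.3) Lemma.** *Let $A_j$, $j\in J$, be arbitrary $j$-selections.*

1. *If $0\le\beta<1$ and the subsets $A_j'\subset A_j$ satisfy $a(A'_j)\ge(1-\beta)p_j$, then*
$$a\Big(\Omega\setminus\bigcup_jA'_j\Big)\le2\beta+\frac3{\mu+3}.$$
2. *We have*
$$a\Big(\Omega\setminus\bigcup_jA_j\Big)\le2^{1-\mu/4}.$$

*Proof.* We use the second moment method. Let $i<j$ belong to $J$. The event $A_i$ is determined by the first $t=\ell_i+1$ bits. Given these bits, the conditional probability of $A_j$ equals $p_j$ if $t\le j$, and is at most $2^{\ell_i-\ell_j}$ if $t>j$. Hence
$$a(A_i\cap A_j)\le p_i\big(p_j+2^{\ell_i-\ell_j}\big).$$
Since the $\ell_j$ increase strictly, $\sum_{j>i}2^{\ell_i-\ell_j}\le1$. Let $X$ be the number of sets $A'_j$ containing a uniformly random string. Then
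$$\mathbf E\,X\ge(1-\beta)\mu\qquad\text{and}\qquad\mathbf E\,X^2\le\mu^2+3\mu .$$
By the Cauchy–Schwarz inequality, $\mathbf P(X>0)\ge(1-\beta)^2\mu/(\mu+3)$, which implies Part (1).

To prove Part (2), cut $J$ greedily into consecutive blocks, each with $7/2\le\sum p_j<4$, leaving a remainder with $\sum p_j<7/2$. There are at least $\mu/4-1$ blocks. Fix one of them. Let $i$ be the last index of $J$ before it and put $t=\ell_i+1$; for the first block, put $t=0$. The events in all earlier blocks are determined by the first $t$ bits.

An index $j<t$ in the block has $p_j\le2^{\ell_i-\ell_j-1}$, so such indices contribute at most $1/2$ to the sum. The indices $j\ge t$ thus contribute at least 3. Once the first $t$ bits are fixed, each $A_j$ with $j\ge t$ becomes a selection on the remaining bits, with parameters $j-t$ and $\ell_j-t$ and the same $p_j$. By Part (1) with $\beta=0$, the conditional probability of avoiding all events in the block is at most $1/2$. Multiplying over the blocks completes the proof. $\square$

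## 6. Proofs of Theorems 1.2 and 1.3

For distributions $a,b$ and a set $S$ of outcomes, the log sum inequality applied to $S$ and to its complement gives
$$D(b\|a)\ge b(S)\ln\frac1{a(S)}-\ln2 .\tag{6.0}$$

**(6.1) Theorem.** *Suppose that $\sum_r1/d_r=\infty$ and let $0<\epsilon<1$. Then there are an integer $k$ and a set $K\subset\Delta_k$ in $\mathcal K(d)$, containing the uniform distribution $a$, such that for every $b\in\operatorname{ext}K$ some set $S\subset\{1,\ldots,k\}$ satisfies*
$$a(S)\le\epsilon\qquad\text{and}\qquad b(S)\ge1-\epsilon .$$

*Proof.* Choose a positive integer $c$ such that $\beta=2^{-c}\le\epsilon/5$. For $j\ge c$, put
$$\ell_j=c+\big\lceil\log_2d_{2^{j+1}}\big\rceil\qquad\text{and}\qquad q_j=\beta2^j .$$
Since $d_r\ge r$, we have $\ell_j\ge j$. Moreover,
$$p_j=2^{j-\ell_j-1}\ge\frac{\beta2^j}{4d_{2^{j+1}}}\ge\frac\beta8\sum_{2^{j+1}\le r<2^{j+2}}\frac1{d_r},$$
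so $\sum_jp_j=\infty$.

The sequence $\ell_j$ is non-decreasing and unbounded. For each of its values, retain only the largest index $j$ at which that value occurs. Among the indices sharing one value, $p_j$ doubles from each index to the next, so the retained index carries at least half of their sum. We can therefore choose a finite set $J$ of retained indices with $\mu\ge1/\beta$. On $J$ the sequence $\ell_j$ increases strictly. Let $K$ be given by Lemma 5.2 with $\eta=\beta/|J|$.

Consider a chain of faces $F_0\subsetneq\ldots\subsetneq F_r$ with $r\ge1$, and let $j$ be the largest index with $u_j>0$ in Part (1) of Lemma 5.2. Then $r\le\sum_{i\le j}2^i<2^{j+1}$, and
$$\dim F_r\ge q_j2^{\ell_j-j}=\beta2^{\ell_j}\ge d_{2^{j+1}}\ge d_r .$$
Thus $K\in\mathcal K(d)$.

For $b\in\operatorname{ext}K$, take the sets $A_j'$ from Part (2) of Lemma 5.2 and let $S=\Omega\setminus\bigcup_jA'_j$. Then $b(S)\ge1-|J|\eta=1-\beta$. By Part (1) of Lemma 5.3, $a(S)\le2\beta+3/\mu\le5\beta$. $\square$

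**(6.2) Proof of Theorem 1.2.** If (1) holds, then $\prod_r(1+1/d_r)$ converges, and Theorem 1.1 gives (2), (3) and (5). Clearly (3) implies (4).

Suppose that (1) fails. Take $K$ and $a$ from Theorem 6.1, and let $\psi$ be the identity map. By (6.0), every extreme point $b$ satisfies
$$D(b\|a)\ge(1-\epsilon)\ln(1/\epsilon)-\ln2 .$$
Next, let $b$ be a convex combination of at most $m$ extreme points, and let $S$ be the union of their sets. Then $a(S)\le m\epsilon$ and $b(S)\ge1-\epsilon$, so
$$\|a-b\|_1\ge2-2(m+1)\epsilon .$$
Finally, let $f_i(b)=b_i/k$. Then $\sum_i\sqrt{f_i(a)}=1$. For an extreme point $b$, the Cauchy–Schwarz inequality on its set $S$ and on the complement gives
$$\sum_i\sqrt{f_i(b)}=\sum_i\sqrt{a_ib_i}\le2\sqrt\epsilon .$$
Letting $\epsilon\to0$ shows that (2), (4) and (5) all fail. $\square$

**(6.3) Proof of Theorem 1.3.** Let $N\ge1$ be the largest integer with $2^N-1\le L$. Put
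$$J=\{0,\ldots,N-1\},\qquad\ell_j=\big\lceil\log_2d_{2^{j+2}}\big\rceil,\qquad q_j=0\qquad\text{and}\qquad\eta=\frac1{20N}.$$
Since $d_{2r}\ge2d_r$, we have $\ell_{j+1}\ge\ell_j+1$. In particular, the numbers $2^{\ell_j-j}$ are non-decreasing. Let $K$ be given by Lemma 5.2.

Consider a chain of faces $F_0\subsetneq\ldots\subsetneq F_r$ with $r\ge1$, and let $u=\sum_ju_j$. Then $r\le u\le2^N-1\le L$, so $K$ has height at most $L$. Let $j\ge0$ be the smallest integer with $u<2^{j+2}$. Then $j\in J$ and $\sum_{i<j}u_i\le2^j-1\le u/2$. Therefore
$$\dim F_r\ge\frac u2\,2^{\ell_j-j}\ge2u\,\frac{d_{2^{j+2}}}{2^{j+2}}\ge2d_u\ge d_r,$$
and $K\in\mathcal K(d)$.

Since $2^{N+2}-1\ge L$ and $1/d_1+1/d_2+1/d_3<2$, we have
$$\mu\ge\sum_{j=0}^{N-1}\frac{2^j}{4d_{2^{j+2}}}\ge\frac1{16}\sum_{r=4}^{2^{N+2}-1}\frac1{d_r}\ge\frac{H-2}{16}.$$

Let $b\in\operatorname{ext}K$. As $q_j=0$, we have $A'_j=A_j$ in Lemma 5.2. The set $S=\Omega\setminus\bigcup_jA_j$ satisfies $b(S)\ge0.95$, and $a(S)\le2^{1-\mu/4}$ by Part (2) of Lemma 5.3. Now (6.0) gives
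$$D(b\|a)\ge0.95\Big(\frac{H-2}{64}-1\Big)\ln2-\ln2\ge\frac H{100}-2 .\qquad\square$$

**(6.4) Remark.** Fix a positive integer $c$, and take $\ell_j=j+c$ and $q_j=0$ with $J$ large and $\eta$ small. This gives sets with arbitrarily large loss in which the dimension of every face is a multiple of $2^c$. We do not know whether, for every divergent series, the positive dimensions of faces in Theorem 6.1 can be required to be terms of the sequence $d$. We also do not know whether the monotonicity of $d_r/r$ is needed in Theorem 1.3.

## 7. Proof of Theorem 1.4

Call a compact convex set $K$ *$C$-roundable* if for every $y\in K$ there is a random point $x\in\operatorname{ext}K$ such that $\mathbf E\,f(x)^2\le Cf(y)^2$ for all non-negative affine functions $f$ on $K$.

**(7.1) Lemma.**

1. *If $\dim K=n\ge1$ and all proper exposed faces of $K$ are $C$-roundable, then $K$ is $C(1+1/n)$-roundable.*
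2. *A direct product of finitely many $C$-roundable sets is $C$-roundable.*

*Proof.* Every relative boundary point of $K$ lies in a proper exposed face, so in Part (1) it suffices to consider $y$ in the relative interior. Take the pair $(\lambda,x)$ of Lemma 2.1 and reweight its distribution by the density $\lambda^2/\mathbf E\,\lambda^2$. Since $\mathbf E\,\lambda^2\ge1$, we obtain a random relative boundary point $x$ with $\mathbf E\,f(x)^2\le(1+1/n)f(y)^2$. It remains to round $x$ within a proper exposed face containing it.

A non-negative affine function on $K_1\times\ldots\times K_t$ can be written as $f_1(x_1)+\ldots+f_t(x_t)$ with each $f_j$ affine. The minima of the $f_j$ have a non-negative sum, so after adjusting the constant terms each $f_j$ is non-negative on $K_j$. Round each coordinate of $y$ separately. By Minkowski's inequality,
$$\Big(\mathbf E\Big(\sum_jf_j(x_j)\Big)^2\Big)^{1/2}\le\sum_j\big(\mathbf E\,f_j(x_j)^2\big)^{1/2}\le\sqrt C\sum_jf_j(y_j),$$
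which proves Part (2). $\square$

**(7.2) Proof of Theorem 1.4.** Let $K=\operatorname{conv}\mathcal O$, so that $\operatorname{ext}K\subset\mathcal O$. Put $e_n=n(n+1)/2-1$ in the real case and $e_n=n^2-1$ in the complex case. We show by induction on $n$ that $K$ is $C_n$-roundable, where
$$C_n=\prod_{r=2}^n\Big(1+\frac1{e_r}\Big).$$
This product telescopes to $3n/(n+2)$ in the real case and to $2n/(n+1)$ in the complex case.

If all eigenvalues are equal, then $K$ is a point and there is nothing to prove. Otherwise $\dim K=e_n$, because the orthogonal or unitary group acts irreducibly on the traceless symmetric or Hermitian matrices.

A proper exposed face of $K$ is the convex hull of the maximizers on $\mathcal O$ of a function $X\mapsto\operatorname{trace}(AX)$, where $A$ is a non-scalar symmetric or Hermitian matrix. By Fan's inequality, $\operatorname{trace}(AX)$ is at most the scalar product of the decreasingly ordered spectra of $A$ and $X$. Equality holds exactly when a single orthonormal basis diagonalizes both matrices with their eigenvalues in that order; see [Le96].

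The maximizers are therefore the matrices that are block diagonal with respect to the eigenspaces of $A$ and whose blocks have as spectra the corresponding consecutive parts of the given spectrum. There are at least two blocks. So the face is a direct product of convex hulls of isospectral sets of matrices of sizes less than $n$. By the induction hypothesis and Part (2) of Lemma 7.1, the face is $C_{n-1}$-roundable. By Part (1), $K$ is $C_n$-roundable.

Finally, write $a=\psi(y)$ with $y\in K$, and let $x\in\mathcal O$ be the corresponding random point. If $a_i=0$, then $\psi_i(x)=0$ with probability 1. Summing over the other indices gives
$$\mathbf E\sum_i\frac{\psi_i(x)^2}{a_i}\le C_n\sum_ia_i=C_n,$$
so some value $b=\psi(x)$ satisfies $D_2(b\|a)\le\ln C_n$. $\square$

## References

[Ba95] A. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom. **13** (1995), 189–202.

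[Ba14] A. Barvinok, *Convexity of the image of a quadratic map via the relative entropy distance*, Beitr. Algebra Geom. **55** (2014); arXiv:1305.0243.

[IL17] M. Ito and B. F. Lourenço, *A bound on the Carathéodory number*, Linear Algebra Appl. **532** (2017); arXiv:1608.07170.

[Jo48] F. John, *Extremum problems with inequalities as subsidiary conditions*, Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187–204.

[JRW94] R. Jozsa, D. Robb and W. K. Wootters, *Lower bound for accessible information in quantum mechanics*, Phys. Rev. A **49** (1994), 668–677.

[Le96] A. S. Lewis, *Convex analysis on the Hermitian matrices*, SIAM J. Optim. **6** (1996), 164–177.

[Pa98] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. **23** (1998), 339–358.

[Pi81] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique, 1981.

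[Ro70] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[RSY16] V. Roshchina, T. Sang and D. Yost, *Compact convex sets with prescribed facial dimensions*, arXiv:1610.02737.

[RT23] V. Roshchina and L. Tunçel, *Everything is possible: constructing spectrahedra with prescribed facial dimensions*, arXiv:2312.04419.

[Sa19] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, arXiv:1902.06401.

[YP21] C. Yuan and P. A. Parrilo, *Semidefinite relaxations of products of nonnegative forms on the sphere*, arXiv:2102.13220.
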